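# Logarithmic Regret for Adversarial KL Control of Unknown Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an algorithm for controlling an unknown dynamical system along a single trajectory when control effort is measured by relative entropy. The system may be nonlinear and partially observed. An adversary chooses its dynamics, disturbances and costs, and the learner sees only the costs it incurs. Against any $N$ randomized policies that have overlapping action distributions and forget the past exponentially fast, the algorithm has policy regret $\log N\cdot(\log T)^{2+o(1)}$. Earlier methods give $\widetilde O(N^{1/3}T^{2/3})$, and we prove that the exponent $2$ is optimal. The algorithm mixes the policies using a Bayesian filter of its own actions. The entropy this generates pays both for switching between policies and for evaluating them.

## 1 Introduction

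A controller that learns while it operates cannot rewind the system to see what another policy would have done. Online control measures the resulting loss by regret. For known linear systems this loss is very small: Foster and Simchowitz (2020) showed that it is polylogarithmic in the horizon, even when an adversary picks the disturbances. Many systems in control and reinforcement learning, however, are neither known nor linear.

In this paper we show that neither property is needed once control effort is measured by relative entropy. In each round $t=1,\dots,T$, the learner sees an observation $y_t$, draws an input $u_t$ from a distribution $\pi_t$ of its choice, and is told a cost $c_t\in[0,1]$. The system is never reset. The main example is

$$x_{t+1}=f_t(x_t,u_t),\qquad y_t=o_t(x_t),\qquad c_t=c_t(x_t,u_t),\tag{1}$$

where an adversary chooses the three sequences of maps and never reveals them. The choice $f_t(x,u)=f(x,u)+w_t$ gives adversarial disturbances. For a reference distribution $\nu$ and a weight $\lambda>0$, the cost of a policy is

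$$J_T(\pi)=\mathbb E^\pi\sum_{t=1}^T\big[c_t+\lambda\,\mathrm{KL}(\pi_t\|\nu)\big].\tag{2}$$

This is the objective of KL control (Todorov, 2006) and of maximum-entropy reinforcement learning (Haarnoja et al., 2018). It extends the quadratic control cost: if $\nu=\mathcal N(0,\sigma^2I)$, $\pi_t=\mathcal N(v_t,\sigma^2I)$ and $\lambda=2\sigma^2$, then the second term equals $\|v_t\|^2$. Given benchmark policies $\pi^1,\dots,\pi^N$, we study the policy regret

$$\mathrm{Reg}_T=J_T(\pi^{\rm alg})-\min_{i\le N}J_T(\pi^i),$$

in which every policy is evaluated on its own trajectory.

**Fast rates beyond known linear systems.** Foster and Simchowitz asked whether their approach extends to other losses, to partial observation, to unknown systems, and to more general dynamics in control and reinforcement learning. Simchowitz (2020) treated the first three for linear systems, with regret $\widetilde O(\sqrt T)$ when the system is unknown. For unknown nonlinear systems with adversarial disturbances, the standard method runs one policy at a time in long batches. Its regret is $\widetilde O(N^{1/3}T^{2/3})$ (Arora et al., 2012; Li et al., 2023). For the objective (2), we obtain polylogarithmic regret with all four extensions at once.

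### 1.1 Contributions

Our algorithm is called Tether (Algorithm 1).

**Theorem 1 (informal).** *Suppose the benchmark policies forget the past exponentially fast and have overlapping action distributions. Then for every fixed $\lambda>0$, Tether has regret $\log N\cdot(\log T)^{2+o(1)}$.*

The theorem assumes no model class, convexity or noise in the system, and no benchmark policy needs to be close to optimal. Theorem 3 gives a lower bound of order $\log N\cdot\log^2(T/\log N)$. For contractive systems of the form (1) and Lipschitz controllers with $d$ parameters, such as neural networks with bounded weights, the regret is $d\,(\log T)^{3+o(1)}$ (Section 4).

**What makes a fast rate possible?** For unknown linear systems, regret $\sqrt T$ is unavoidable because exploration is costly (Simchowitz and Foster, 2020; Cassel et al., 2020). For bandits with memory, regret $T^{2/3}$ is unavoidable because switching is costly (Dekel et al., 2014). In our setting any positive $\lambda$ removes both obstacles. With $\lambda=0$, the usual $\sqrt T$ lower bound for two experts applies.

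**Trajectory mismatch without a model.** The learner and a benchmark policy visit different states. Foster and Simchowitz overcome this mismatch with the Riccati equation, which cancels the state from the advantage function. No such cancellation is available here. We show instead that the total mismatch is smaller than the control cost saved by mixing.

**Scope.** Our constants are large, and they must be at least exponential in the forgetting time (Proposition 1). The running time is linear in $N$, and hence exponential in $d$ for parametric classes. Theorem 1 does not contain the theorem of Foster and Simchowitz, which holds pathwise against deterministic controllers.

### 1.2 Our approach: Paying with entropy

Suppose the learner plays a mixture $\pi^{\rm alg}_t=\sum_iq^i_t\pi^i_t$. Then

$$\mathrm{KL}(\pi_t^{\rm alg}\|\nu)=\sum_iq_t^i\,\mathrm{KL}(\pi^i_t\|\nu)-I_t,\qquad I_t:=\sum_iq^i_t\,\mathrm{KL}(\pi^i_t\|\pi_t^{\rm alg}).\tag{3}$$

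In total the learner saves $\lambda\mathcal I$, where $\mathcal I:=\mathbb E\sum_tI_t$. We will bound every error term by a fraction of this saving. This is delicate because $I_t$ is only of second order in the disagreement between the policies.

If $q_t$ follows Bayes' rule applied to the learner's own actions, the learner behaves as if it had drawn one policy at the start and kept it. There is then no mismatch, but also no learning. Every departure from Bayes' rule is a partial switch between policies, and a performance difference identity gives its exact price (Lemma 3.1).

Tether keeps pulling the Bayesian weights back toward slowly learned weights $p_t$. Returning a unit of weight to a policy costs at most a constant. If that policy's weight had fallen to a fraction $y$ of its target, the move earns about $\lambda\log(1/y)$ in entropy. When the policies are far apart, $y$ is tiny and the gain exceeds the cost. When they are close, their value functions nearly agree and the cost itself is small.

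**Theorem 2 (informal).** *The cost of Tether is at most the $p_t$-weighted average of the losses that the benchmark policies incur on their own trajectories, minus $\lambda\mathcal I/3$, plus a constant.*

The remaining saving pays for the bias and variance of off-policy estimates of these losses.

### 1.3 Related work

**Linear control.** Agarwal et al. (2019) introduced regret minimization under adversarial disturbances. The closest work in spirit is Xu (2026), who obtains $O(\log N)$ regret for a known linear system with strongly convex costs and full information. There a Jensen gain from averaging simulated trajectories pays for learning and for recovering the state, building on van der Hoeven et al. (2022). Our saving (3) is also a Jensen gain, but we cannot simulate or average trajectories.

**Nonlinear control.** With known dynamics and full information, Nakamura et al. (2026) obtain $O(\sqrt{T\log N})$ regret. Li et al. (2023) treat bandit feedback and also allow destabilizing candidates, which we do not. Wang et al. (2025) obtain logarithmic regret for episodic stochastic systems in a known parametric family, under persistent excitation.

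**Online reinforcement learning.** Even-Dar et al. (2009) and Abbasi-Yadkori et al. (2013) obtain $\sqrt T$-type regret in mixing MDPs with full information. With adversarial transitions and bandit feedback, episodic regret is exponential in the episode length (Tian et al., 2021; Schlisselberg et al., 2026).

**KL-regularized objectives.** Neu and Gómez (2017) prove $O(\log^2T)$ regret for linearly solvable MDPs with fixed, known dynamics and full information. Zhao et al. (2025) prove logarithmic regret for stochastic episodic problems under realizability, and Hong et al. (2026) allow misspecification at a cost linear in $T$.

**Techniques.** Filtering one's own actions is Kuhn's (1953) conversion of a mixed strategy into a behavioral one. Pulling a posterior toward a prior is the fixed-share update of Herbster and Warmuth (1998). Our estimates build on truncated and partial-history importance weighting (Munos et al., 2016; Hu and Wager, 2023). Lemma 3.1 is a variant of the performance difference lemma (Kakade and Langford, 2002).

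### 1.4 Preliminaries

**Policies and environments.** The history before the input of round $t$ is $H_t=(y_1,u_1,c_1,\dots,y_t)$, with $y_1$ fixed. An environment is any sequence of kernels that draw $(c_t,y_{t+1})$ given $(H_t,u_t)$. It may have hidden state and may react to the learner. A policy maps $H_t$ to a distribution $\pi_t$, which we identify with its density with respect to $\nu$. Write

$$\ell^i_t=c_t+\lambda\,\mathrm{KL}(\pi^i_t\|\nu),\qquad \ell^{\rm alg}_t=c_t+\lambda\,\mathrm{KL}(\pi^{\rm alg}_t\|\nu).$$

We use $\mathbb E_s$ for expectation given $H_s$ under the learner, and $\mathbb E^i_s$ for expectation given $H_s$ when $\pi^i$ is followed from round $s$ onward. Let $\bar\ell^i_t=\mathbb E^i_1\ell^i_t$, so that $J_T(\pi^i)=\sum_t\bar\ell^i_t$.

**Assumption 1 (Forgetting).** *There are $\kappa>0$ and $\tau\ge1$ such that for all $i$, all $s\le t$, and every history $H_s$ that can occur,*
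$$|\mathbb E^i_s\ell^i_t-\bar\ell^i_t|\le\kappa e^{-(t-s)/\tau}.$$

This concerns only the expected losses of the benchmark policies. Other policies, including the learner's, need not forget.

**Assumption 2 (Overlap).** *There is $\Lambda\ge1$ such that at every history, for every $i$ and every mixture $\pi$ of $\pi^1_t,\dots,\pi^N_t$,*
$$\chi^2(\pi^i_t\|\nu)\le\Lambda,\qquad\chi^2(\pi^i_t\|\pi)\le\Lambda\min\{1,\mathrm{KL}(\pi^i_t\|\pi)\}.$$

This holds for policies with bounded log-densities, such as softmax policies with bounded logits. It also holds for Gaussian policies with bounded means (Lemma B.2).

**Problem parameters.** The learner knows $T\ge16$, the $N\ge2$ policies, $\nu$, and $(\lambda,\kappa,\tau,\Lambda)$. The notation $O_\star(\cdot)$ hides constants that depend only on the last four parameters.

**Additional notation.** Dropping the superscript $i$ gives a vector in $\mathbb R^N$. Products, absolute values, minima ($\wedge$) and inequalities of vectors are coordinatewise, and $\|v\|_p^2=\sum_i(v^i)^2/p^i$ for a positive vector $p$. We write $[x]_\delta$ for $x$ clipped to $[-\delta,\delta]$. Let

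$$r^i_t=\pi^i_t(u_t)/\pi^{\rm alg}_t(u_t),\qquad D^i_t=\mathrm{KL}(\pi^i_t\|\pi^{\rm alg}_t),$$

so that $I_t=\langle q_t,D_t\rangle$. All policies face the same environment, so $\mathbb E^i_sX=\mathbb E_s[r^i_s\cdots r^i_tX]$ for every bounded function $X$ of $H_{t+1}$. For $t\le0$ we set $r_t=\mathbf 1$, $D_t=0$, $\mathbb E_t=\mathbb E_1$ and $\mathbb E^i_t=\mathbb E^i_1$, and all weights take their initial values.

### 1.5 Organization

Section 2 describes Tether and derives its regret bound from Theorem 2, which Section 3 proves. Section 4 treats parametric classes and specific systems, and Section 5 lists open problems. The appendix contains the lower bounds and the deferred proofs.

## 2 Tether: Logarithmic regret without a model

The algorithm has four components.

1. The *master weights* $p_t$ run exponential weights on estimates of $\bar\ell_t$.
2. The *acting weights* $q_t$ define the mixture that is played. They follow Bayes' rule and are pulled back at rate $\varepsilon$, so that no policy falls far below its master weight.
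3. The *anchor* $a_t$ is the point to which $q_t$ is pulled. It accumulates only small likelihood increments, and returns to $p_t$ at a much slower rate $\alpha$. This handles nearly identical policies, whose weak effects must be remembered for a long time.
4. The *loss estimates* use importance weights over the last $h$ rounds. They are truncated most aggressively in the distant past, where forgetting makes the bias small.

Let $n_0$ be a sufficiently large integer depending only on $(\lambda,\kappa,\tau,\Lambda)$. Set

$$h_0=\lceil\tau\log T\rceil,\qquad n=\max\{n_0,\lceil4\tau\log h_0\rceil\},\qquad h=nh_0,\qquad k=\lceil8\tau\log n\rceil,$$

$$\varepsilon=n^{-5},\quad\beta=n^{-6},\quad\alpha=n^{-6}h^{-2},\quad\delta=\alpha/24,\quad b=n^8(3\Lambda)^{k+1},\quad\eta=\alpha/(nb).$$

Then $k<n\le h$, $3\alpha\le\varepsilon/2$, and

$$e^{-h/\tau}\le1/T,\qquad h^2e^{-n/\tau}\le n^2e^{-n/(2\tau)},\qquad e^{-k/\tau}\le n^{-8}.\tag{4}$$

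The constants hidden in the lemmas below do not depend on $n_0$.

To define the importance weights, let $\hat r^i_j=\min\{r^i_j,2\}+\mathbb E_j(r^i_j-2)_+$. The *capped product* $M^i[s,s')$ is obtained by multiplying $\hat r^i_s,\dots,\hat r^i_{s'-1}$ in order, stopping as soon as the running product exceeds $2$. Set

$$W^i_t=M^i[t-h,t-n)\cdot M^i[t-n,t-k)\cdot\min\Big\{b,\prod_{j=t-k}^tr^i_j\Big\}.\tag{5}$$

> **Algorithm 1: Tether**
>
> Initialize $p_1=a_1=q_1$ to the uniform distribution. For $t=1,\dots,T$:
>
> 1. Draw $u_t\sim\pi^{\rm alg}_t=\sum_iq^i_t\pi^i_t$, and observe $c_t$ and $y_{t+1}$.
> 2. *Learn.* Set $g^i_t=W^i_t\ell^i_t-\ell^{\rm alg}_t-\beta D^i_t$ and $p^i_{t+1}\propto p^i_te^{-\eta g^i_t}$.
> 3. *Filter.* With $z^i_t=[r^i_t-1]_\delta-\mathbb E_t[r^i_t-1]_\delta$, set
> $$\tilde q_t=q_tr_t,\qquad\tilde a_t=a_t+\zeta_t,\qquad\zeta_t=(q_t\wedge a_t)z_t-\langle q_t\wedge a_t,z_t\rangle\,a_t.$$
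> 4. *Pull back.* Set
> $$a_{t+1}=p_{t+1}+(1-\alpha)(\tilde a_t-p_t),\qquad q_{t+1}=a_{t+1}+(1-\varepsilon)(\tilde q_t-\tilde a_t).$$

Every expectation in the algorithm is an integral against the learner's own action distribution. For a finite action set $\mathcal U$, a round takes $O(N(|\mathcal U|+h))$ operations.

**Theorem 1.** *In every environment in which Assumptions 1 and 2 hold, Tether satisfies*
$$\mathrm{Reg}_T\le O_\star\Big(\log N\cdot\log^2T\cdot(\log\log T)^{17+8\tau\log(3\Lambda)}\Big).$$

### 2.1 Tethered weights

The acting weights can change by a constant factor in one round. They nevertheless stay above a fixed fraction of the master weights, and agree with them in expectation. Write $\Delta_t=p_{t+1}-p_t$ and $\Gamma_t=a_{t+1}-\tilde a_t$.

**Lemma 2.1.** *The vectors $p_t,a_t,\tilde a_t,q_t$ are positive probability vectors, and the following hold.*

*(a) $|\Delta_t|\le\frac\alpha8p_t$ and $\|\Delta_t\|^2_{p_t}\le2\eta^2\langle p_t,g_t^2\rangle$.*

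*(b) $|a_t-p_t|\le\frac12p_t$, $\ |a_{t+1}-a_t|\le\frac\varepsilon2a_t$, and $|\Gamma_t|\le\frac\varepsilon2a_{t+1}$.*

*(c) $q_{t+1}\ge(1-\varepsilon)\tilde q_t+\frac\varepsilon2a_{t+1}$.*

*(d) If $|s-t|\le2h$, then $p_s\le2p_t$ and $\langle p_s,D_t\rangle\le8I_t/\varepsilon$.*

*(e) $\mathbb E_s[q_t-a_t]=(1-\varepsilon)^{t-s}(q_s-a_s)$ for $s\le t$, and $\mathbb Eq_t=\mathbb Ep_t$.*

The next theorem removes the learner's trajectory from the problem.

**Theorem 2.** *Under Assumptions 1 and 2,*
$$J_T(\pi^{\rm alg})\le\mathbb E\sum_{t=1}^T\langle p_t,\bar\ell_t\rangle-\frac\lambda3\,\mathcal I+O_\star(1).$$

### 2.2 Off-policy estimates

An untruncated importance weight over $h$ rounds can have variance exponential in $h$. The weight (5) is bounded. Moreover, its bias and variance both vanish as the policy approaches the learner.

**Lemma 2.2.** *There are numbers $\theta_0,\dots,\theta_h\ge0$ with $\sum_j\theta_j\le\beta$ such that for all $i$ and $t$,*
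$$\big|\mathbb E_{t-h}[W^i_t\ell^i_t]-\bar\ell^i_t\big|\le\frac\kappa T+\sum_{j=0}^h\theta_j\,\mathbb E_{t-h}D^i_{t-j},\qquad\mathbb E_{t-h}(g^i_t)^2\le O_\star(b)\sum_{j=0}^h\mathbb E_{t-h}D^i_{t-j}.$$

Let $\mathcal V=\mathbb E\sum_t\langle p_{t-h},g_t^2\rangle$. Lemmas 2.1(d) and 2.2 give $\mathcal V\le O_\star(bh/\varepsilon)\,\mathcal I$, and therefore

$$\eta h\,\mathcal V\le O_\star(n^{-2})\,\mathcal I.\tag{6}$$

### 2.3 Learning the master weights

The term $-\beta D^i_t$ in $g^i_t$ makes the estimates optimistic on average. The bias then matters only under the master weights, where it can be charged to $\mathcal I$.

**Lemma 2.3.** *For every $i$,*
$$\mathbb E\sum_t\langle p_t,\bar\ell_t\rangle\le J_T(\pi^i)+\frac{\log N}\eta+O_\star(1/n)\,\mathcal I+2\kappa.$$

**Proof of Theorem 1.** Combine Theorem 2 with Lemma 2.3. For large $n_0$ the coefficient of $\mathcal I$ is negative, so $\mathrm{Reg}_T\le\eta^{-1}\log N+O_\star(1)$. Finally,

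$$\eta^{-1}=n^{17}(3\Lambda)^{k+1}h_0^2\le9\Lambda^2\,n^{17+8\tau\log(3\Lambda)}\,h_0^2,$$

and $n\le O_\star(\log\log T)$. ∎

### 2.4 Optimality of the regret bound

**Theorem 3.** *Fix $\lambda,\kappa>0$, $\tau\ge1$ and $\Lambda\ge3$. Suppose $N\ge2$ and $T/\log N$ is sufficiently large. There is a class of at most $N$ policies on two actions such that every learner has*
$$\mathrm{Reg}_T\ge c\,\frac{\tau^2}\lambda\,\log N\cdot\log^2\frac T{\log N}$$
*in some deterministic environment satisfying Assumptions 1 and 2. Here $c>0$ is a universal constant.*

For $\log N\le T^{0.99}$, the minimax regret is therefore $\log N\cdot\log^2T$ up to powers of $\log\log T$. A large constant is also unavoidable.

**Proposition 1.** *Let $N=2$, $\lambda=1/4$, $\kappa=e$ and $\Lambda=6$. For all large $\tau$, there is a horizon $T=e^{\Theta(\tau)}$ at which the minimax regret is $e^{\Omega(\tau)}$.*

Both results are proved in Appendix A.

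## 3 Proving Theorem 2: Switching that pays for itself

The proof has three steps.

1. Section 3.1 expresses the mismatch as the price of the pull-back step.
2. Section 3.2 shows that the pull-back step generates entropy.
3. Section 3.3 shows that policies which act alike have similar values, and compares the price with the entropy.

Throughout, $\varepsilon'=\varepsilon/(1-\varepsilon)$ and $\Psi=\kappa/(1-e^{-1/\tau})$.

### 3.1 A performance difference identity

Define the relative value $\psi^i_s=\sum_{t=s}^T(\mathbb E^i_s\ell^i_t-\bar\ell^i_t)$. Then $\psi_1=\psi_{T+1}=0$, and $|\psi^i_s|\le\Psi$ by Assumption 1.

**Lemma 3.1.**
$$J_T(\pi^{\rm alg})=\mathbb E\sum_t\langle p_t,\bar\ell_t\rangle-\lambda\mathcal I+\underbrace{\varepsilon'\,\mathbb E\sum_t\langle a_t-q_t,\psi_t\rangle}_{\text{fast term}}+\underbrace{\mathbb E\sum_t\langle\Gamma_t,\psi_{t+1}\rangle}_{\text{slow term}}.$$

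**Proof.** We have $\psi^i_t=\mathbb E_t[r^i_t(\ell^i_t+\psi^i_{t+1})]-\bar\ell^i_t$. The control costs are determined by $H_t$, so (3) gives $\mathbb E_t\langle\tilde q_t,\ell_t\rangle=\mathbb E_t\ell^{\rm alg}_t+\lambda I_t$. Hence

$$\mathbb E_t\ell^{\rm alg}_t=\langle q_t,\bar\ell_t\rangle-\lambda I_t+\langle q_t,\psi_t\rangle-\mathbb E_t\langle\tilde q_t,\psi_{t+1}\rangle.$$

Sum over $t$ and take expectations. Since $\bar\ell_t$ is deterministic, Lemma 2.1(e) lets us replace $q_t$ by $p_t$ in the first term. The last two terms sum to $\mathbb E\sum_t\langle q_{t+1}-\tilde q_t,\psi_{t+1}\rangle$. The update rule gives

$$q_{t+1}-\tilde q_t=\varepsilon'(a_{t+1}-q_{t+1})+\Gamma_t,\tag{7}$$

which completes the proof. ∎

### 3.2 The entropy generated by pulling back

Let $K_t=\sum_i(q^i_t-a^i_t)\log(q^i_t/a^i_t)$. This symmetric divergence is large when some acting weights are far below the anchor.

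**Lemma 3.2.** $\ \varepsilon'\,\mathbb E\sum_tK_t\le20\Lambda\,\mathcal I$.

**Proof.** We track $\mathrm{KL}(q_t\|a_t)$, which starts at zero.

*Filtering.* Let $v=\zeta_t/a_t$, and drop the index $t$. Then $\mathbb E_tv=0$ and $|v|\le4\delta\le\frac12$. Also $|v^i|\le|z^i|+\langle q,|z|\rangle$, so Assumption 2 gives $\mathbb E_t\langle q,v^2\rangle\le4\mathbb E_t\langle q,z^2\rangle\le4\Lambda I_t$. From $-\log(1+v)\le-v+v^2$ we get

$$-\mathbb E_t[r^i\log(1+v^i)]\le\mathbb E_t\big[2|r^i-1||v^i|+(v^i)^2\big]\le\mathbb E_t(r^i-1)^2+2\mathbb E_t(v^i)^2.$$

Therefore

$$\mathbb E_t\mathrm{KL}(\tilde q\|\tilde a)=\mathrm{KL}(q\|a)+I_t-\sum_iq^i\,\mathbb E_t[r^i\log(1+v^i)]\le\mathrm{KL}(q\|a)+10\Lambda I_t.$$

*Pulling back.* Let $y=q_{t+1}/a_{t+1}$. Apply $x\log(x/x')\ge x\log y+x-x'y$ in each coordinate. Using (7) and $\sum_i\Gamma^i_t=0$, we obtain

$$\mathrm{KL}(\tilde q_t\|\tilde a_t)\ge\mathrm{KL}(q_{t+1}\|a_{t+1})+\varepsilon'K_{t+1}+\langle\Gamma_t,\,y-1-\log y\rangle.$$

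Since $0\le y-1-\log y\le(y-1)\log y$, Lemma 2.1(b) shows that the last term is at least $-\frac{\varepsilon'}2K_{t+1}$. Combine the two steps and sum over $t$. ∎

### 3.3 Comparing the price with the entropy

Both $a_t-q_t$ and $\Gamma_t$ have coordinates that sum to zero. Only the differences between the values $\psi^i_t$ therefore matter. The next lemma controls these differences over a short window and over a long one.

**Lemma 3.3.** *For each $m\in\{n,h\}$ and $s\le T$, there are a random scalar $\mu_s$ and a random vector $\phi_s$ with*
$$\|\psi_s-\mu_s\mathbf 1-\phi_s\|_\infty\le2\Psi e^{-m/\tau},\qquad\|\phi_s\|_\infty\le6\Psi,$$
*such that:*

*(a) for $m=n$, $\ \mathbb E\sum_s\langle q_s,\phi_s^2\rangle\le O_\star(n^4)\,\mathcal I$;*

*(b) for $m=h$, $\ \mathbb E\sum_s\langle p_s,\phi_s^2\rangle\le O_\star(h^2/\varepsilon)\,\mathcal I$.*

The short window leaves an error much larger than $1/T$. This is the reason for the anchor. It absorbs the small likelihood increments, so that $q_t-a_t$ is of second order even in the $\ell_1$ norm.

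**Lemma 3.4.** *(a) $\varepsilon'\,\mathbb E\sum_t\|q_t-a_t\|_1\le O_\star(1/\delta)\,\mathcal I$. (b) $\mathbb E\sum_t\|\Gamma_t\|^2_{p_{t+1}}\le O_\star(\alpha)\,\mathcal I$.*

**Proof of Theorem 2.** Let $\gamma=\lambda/(40\Lambda)$. For $y>0$ and $|\phi|\le6\Psi$, we claim that

$$|1-y|\,|\phi|\le\gamma\,(y-1)\log y+\gamma^{-1}e^{6\Psi/\gamma}\,y\,\phi^2.\tag{8}$$

If $|\phi|\le\gamma|\log y|$, the first term suffices. Otherwise $|\log y|<|\phi|/\gamma\le6\Psi/\gamma$. Then $|1-y|\le\max\{1,y\}|\log y|\le e^{6\Psi/\gamma}y|\phi|/\gamma$, and the second term suffices.

For the fast term, use Lemma 3.3 with $m=n$. Apply (8) with $y=q^i_t/a^i_t$, multiply by $a^i_t$, and sum over $i$:

$$\langle a_t-q_t,\psi_t\rangle\le\gamma K_t+O_\star(1)\langle q_t,\phi_t^2\rangle+2\Psi e^{-n/\tau}\|q_t-a_t\|_1.$$

By Lemmas 3.2, 3.3(a) and 3.4(a), together with (4), the fast term is at most

$$\Big(\frac\lambda2+O_\star\big(\varepsilon n^4+e^{-n/\tau}/\delta\big)\Big)\mathcal I\le\Big(\frac\lambda2+O_\star(1/n)\Big)\mathcal I.$$

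For the slow term, use Lemma 3.3 with $m=h$. Since $\|\Gamma_t\|_1\le1$, the approximation errors sum to at most $2\Psi$. By Cauchy–Schwarz and Lemmas 3.3(b) and 3.4(b), the rest is at most

$$O_\star\big(\sqrt{\alpha h^2/\varepsilon}\big)\,\mathcal I=O_\star(n^{-1/2})\,\mathcal I.$$

Substitute both bounds into Lemma 3.1 and take $n_0$ large. ∎

## 4 General policy classes and systems

**Nonlinear output feedback.** Consider the system (1) on a bounded subset of a normed space. Suppose that, uniformly in $t$ and $u$, the maps $o_t$ and $c_t(\cdot,u)$ are Lipschitz and

$$\|f_t(x,u)-f_t(x',u)\|\le\varrho\,\|x-x'\|\qquad\text{for some }\varrho<1.$$

A stable linear system with saturated inputs and bounded adversarial disturbances is one example, in a suitable norm. Let $v_\theta(y)$ be a controller that is bounded and Lipschitz in $(\theta,y)$, with $\theta$ in the unit ball of $\mathbb R^d$. Let $\pi^\theta$ play $\mathcal N(v_\theta(y_t),\sigma^2I)$, and take $\nu=\mathcal N(0,\sigma^2I)$ and $\lambda=2\sigma^2$.

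**Corollary 1.** *Tether, run on a $T^{-2}$-net of the parameters, satisfies*
$$J_T(\pi^{\rm alg})\le\inf_\theta\,\mathbb E^{\pi^\theta}\sum_{t=1}^T\big[c_t+\|v_\theta(y_t)\|^2\big]+C\,d\log^3T\,(\log\log T)^C.$$
*The constant $C$ depends only on $\sigma$, $\varrho$, and the bounds and Lipschitz constants above.*

No small-gain condition is placed on the controllers.

**Adversarial MDPs.** Suppose that in every round, the state transition kernel induced by each Markov benchmark policy contracts total variation by a factor $e^{-1/\tau}$. This is the mixing condition of Abbasi-Yadkori et al. (2013). Under Assumption 2, it implies Assumption 1 with $\kappa=1+\lambda\Lambda$. Theorem 1 then applies with hidden adversarial transitions and bandit feedback, for any number of states.

**Quadratic control energy.** In continuous time, the learner's cost is also quadratic. Suppose each round lasts one unit of time, during which the plant is driven by a measured signal $d\xi_s=v_s\,ds+\sigma\,dB_s$. Each benchmark controller holds $v$ at a bounded value computed at the start of the round. Take the action to be the path $\xi$, and $\nu$ to be the law of $\sigma B$.

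The densities depend only on the endpoint of the path and are the Gaussian ones, so Assumption 2 holds. The proof of Lemma B.2 gives a feedback $v_s$ that realizes any mixture, and Girsanov's theorem gives $2\sigma^2\mathrm{KL}(\pi_t\|\nu)=\mathbb E_t\int\|v_s\|^2ds$. Under Assumption 1, Theorem 1 thus holds for the classical objective $\mathbb E[\sum_tc_t+\int\|v_s\|^2ds]$, with deterministic controllers on both sides.

## 5 Conclusion

With a relative-entropy control cost, competing with $N$ forgetting, overlapping policies in an unknown adversarial system has minimax regret $\log N\cdot(\log T)^{2+o(1)}$. Several problems remain open. Can the powers of $\log\log T$ be removed? What is the right dependence on $\lambda$, which is exponential in $1/\lambda$ in our proof? Can the method handle unbounded costs, or benchmark classes that contain destabilizing controllers?

## A Lower bounds

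In this appendix the actions are $\pm1$, $\nu$ is uniform, and the learner observes only its costs. The notation for the constructions is local to each proof.

### A.1 Proof of Theorem 3

**Construction.** Let $d=\lfloor\log_2N\rfloor$ and $T'=\lfloor T/d\rfloor$. Set

$$m=\Big\lfloor\frac\tau8\log T'\Big\rfloor,\qquad B=\Big\lfloor\frac{T'}{2m}\Big\rfloor,\qquad\theta=\sqrt{\frac m{24B}},\qquad\gamma=\frac\theta{6\lambda},\qquad\mu=\tanh\gamma.$$

There are $d$ phases, each made of $B$ blocks of $2m$ rounds. Leftover rounds have cost zero. Phase $j$ has a hidden sign $\sigma_j$, and each block has a hidden number $\omega\in[0,1]$.

The first $m$ rounds of a block are *input rounds* and have cost zero. Let $\bar u$ be the average action in these rounds. Each of the next $m$ rounds has the same cost

$$Y=F_v^{-1}(\omega),\qquad\text{where }v=-\sigma_j\theta\bar u\text{ and }F_v(y)=y-vy(1-y).$$

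The class contains one policy $\pi^\sigma$ for each $\sigma\in\{\pm1\}^d$. It plays independent actions, with mean $\sigma_j\mu$ in the input rounds of phase $j$ and mean zero otherwise.

**The assumptions hold.** We have $|Y-\omega|\le\theta/4$. The left side of Assumption 1 is therefore at most $\theta/2$ when $t-s<2m$, and is zero otherwise. For large $T'$, we have $\theta\le\kappa(T')^{-1/4}\le\kappa e^{-2m/\tau}$. The log-densities tend to zero, so Lemma B.2(a) gives Assumption 2 with $\Lambda=3$.

**Reduction to testing.** Draw the signs and the numbers $\omega$ independently and uniformly. It suffices to bound the average regret from below. Given $\sigma$ and the past, $Y$ has density $1+v(2y-1)$ and mean $\frac12+\frac v6$. An input action $u$ thus contributes $-\lambda\gamma\sigma_ju$ to the expected cost. Given $\sigma$, the expected excess cost over $\pi^\sigma$ is therefore exactly $\lambda\,\mathbb E\sum_t\mathrm{KL}(\pi^{\rm alg}_t\|\pi^\sigma_t)$.

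Fix a phase $j$ and the other signs. Let $\mathbb P_\pm$ be the law of the history when $\sigma_j=\pm1$, and let $\hat u_t$ be the mean of $\pi^{\rm alg}_t$. With sums over the input rounds of the phase, put

$$R_\pm=\mathbb E_\pm\sum_t(\hat u_t\mp\mu)^2,\qquad S=Bm\mu^2.$$

By Pinsker's inequality, the phase contributes at least $\lambda R_\pm/2$. For large $T'$, we have $m^2/(1728\lambda^2)\le S\le B/4$ and $\theta\le\frac12$.

We claim that $R_++R_-\ge S$. We may assume $R_+\le S$, so that $\mathbb E_+\sum_t\hat u_t^2\le4S\le B$. Writing $u_t$ as $\hat u_t$ plus a martingale difference gives

$$\sum_{\text{blocks}}\mathbb E_+\bar u^2\le\frac{2B}m+\frac2m\,\mathbb E_+\sum_t\hat u_t^2\le\frac{4B}m.$$

For $|v|\le\frac12$, we have $\mathrm{KL}(F_v\|F_{-v})\le\chi^2(F_v\|F_{-v})\le3v^2$. The chain rule now gives $\mathrm{KL}(\mathbb P_+\|\mathbb P_-)\le12\theta^2B/m=\frac12$, so the total variation distance is at most $\frac12$. On every history, the two sums that define $R_\pm$ add to at least $2S$. This proves the claim.

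Averaging over the signs, the regret is at least $d\lambda S/4\ge dm^2/(6912\lambda)$. ∎

### A.2 Proof of Proposition 1

Let $\pi^\pm$ play independent actions with mean $\pm\frac12$. All density ratios are at most $3$, so Assumption 2 holds with $\Lambda=6$ by Lemma B.2(a). Let $m$ be the largest odd integer with $2m\le\tau$, and divide time into blocks of length $m$. Let $S_t$ be the majority action in the previous block, with $S_t=+1$ in the first block. For signs $\sigma_t$ fixed in advance, set

$$c_t=\tfrac12-\tfrac14\log\pi^{S_t}(u_t)+\tfrac14\sigma_tu_t\in[0,1].$$

Costs depend only on the last $2m$ actions, so Assumption 1 holds with $\kappa=e$.

Draw the signs uniformly. Any learner has expected loss $\frac12+\frac14\mathbb E\,\mathrm{KL}(\pi^{\rm alg}_t\|\pi^{S_t})\ge\frac12$ in each round. Under $\pi^\pm$, a block has the wrong majority with probability at most $e^{-m/8}$, and $\mathrm{KL}(\pi^\pm\|\pi^\mp)<1$. Hence

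$$J_T(\pi^\pm)\le\frac T2+\frac{m+Te^{-m/8}}4\pm\frac18\sum_t\sigma_t.$$

Since $\mathbb E|\sum_t\sigma_t|\ge\sqrt{T/2}$, the average regret is at least $\sqrt{T/128}-(m+Te^{-m/8})/4$. Take $T=\lfloor e^{m/4}/36\rfloor$. ∎

## B Basic technical results

**Lemma B.1.** *The losses $\ell^i_t$ and $\ell^{\rm alg}_t$ lie in $[0,1+\lambda\Lambda]$, and $D^i_t\le\Lambda$. Moreover,*
$$\mathbb E_t(r^i_t-1)^2\le\Lambda\min\{1,D^i_t\},\qquad\mathbb E_t|r^i_t-1|\le\sqrt{2D^i_t},\qquad|\ell^i_t-\ell^{\rm alg}_t|\le O_\star\Big(\sqrt{D^i_t}\Big).$$

**Proof.** All claims but the last follow from Assumption 2, the bound $\mathrm{KL}\le\chi^2$, convexity, and Pinsker's inequality. For the last, write

$$\ell^i_t-\ell^{\rm alg}_t=\lambda D^i_t+\lambda\,\mathbb E_t\big[(r^i_t-1)\log\pi^{\rm alg}_t(u_t)\big].$$

Since $x\log^2x\le1+x^2$, we have $\mathbb E_t\log^2\pi^{\rm alg}_t(u_t)\le2+\Lambda$. Apply Cauchy–Schwarz. ∎

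**Lemma B.2.** *Assumption 2 holds in the following cases.*

*(a) All ratios $\pi^i_t/\pi^j_t$ and all densities $\pi^i_t$ are at most $R$. Then one can take $\Lambda=2R$.*

*(b) $\nu=\mathcal N(0,\sigma^2I)$ and $\pi^i_t=\mathcal N(m_i,\sigma^2I)$ with $\|m_i\|\le G$. Then one can take $\Lambda=20e^{4G^2/\sigma^2}$.*

Jia et al. (2023) prove comparisons of type (b) for general Gaussian mixtures. We give a direct argument.

**Proof.** Part (a) follows from $\chi^2\le R$ and from $r\log r-r+1\ge(r-1)^2/(2\max\{r,1\})$.

For (b), rescale so that $\sigma=1$, and let $\pi=\sum_jq^j\pi^j_t$. On Wiener space, put

$$Z^j_s=\exp\big(\langle m_j,B_s\rangle-s\|m_j\|^2/2\big),\qquad Z_s=\sum_jq^jZ^j_s.$$

We work under the measure with density $Z_1$. By Girsanov's theorem, $B$ has drift $v_s=\sum_jq^jZ^j_sm_j/Z_s$, and $B_1\sim\pi$. The ratio $\rho_s=Z^i_s/Z_s$ is a continuous martingale with $d\langle\rho\rangle_s=\rho_s^2\|m_i-v_s\|^2ds$ and $\rho_1=(\pi^i_t/\pi)(B_1)$. Therefore

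$$D:=\mathrm{KL}(\pi^i_t\|\pi)=\frac12\,\mathbb E\int_0^1\rho_s\|m_i-v_s\|^2ds.$$

Since $\|m_i-v_s\|\le2G$, the conditional second moment of $\rho$ grows by at most a factor $e^{4G^2}$ after any stopping time. In particular, $\chi^2(\pi^i_t\|\pi)\le e^{4G^2}$.

Let $\rho'$ be the value of $\rho$ when it first reaches $2$, or $\rho_1$ if it never does. Then $\mathbb E(\rho'-1)^2\le4D$, and so $\mathbb P(\rho'=2)\le4D$. It follows that $\mathbb E(\rho_1-\rho')^2\le16e^{4G^2}D$. By orthogonality, $\chi^2(\pi^i_t\|\pi)\le20e^{4G^2}D$. Finally, $\chi^2(\pi^i_t\|\nu)\le e^{G^2}$. ∎

**Lemma B.3.** *Let $M=M^i[s,s')$, $\rho=\prod_{s\le j<s'}r^i_j$ and $\Sigma=\sum_{s\le j<s'}\mathbb E_sD^i_j$. Then*
$$0\le M\le6,\qquad\mathbb E_sM=1,\qquad\mathbb E_s(M-1)^2\le4\Lambda\Sigma,\qquad\mathbb E_s|M-\rho|\le17\Lambda\Sigma.$$

**Proof.** Drop the index $i$. Each $\hat r_j$ lies in $[0,3]$, with conditional mean $1$ and conditional variance at most $\Lambda D_j$. The running product is a martingale that is at most $2$ before each multiplication. This gives the first three claims.

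Since $(r-2)_+\le(r-1)^2/4$, we have $\mathbb E_j|\hat r_j-r_j|\le\Lambda D_j/2$. Let $M'$ be $M$ multiplied by the ratios $r_j$ of the rounds that were skipped after stopping. Replace $r_j$ by $\hat r_j$ in $\rho$ one round at a time, in increasing order, until the stop. At each replacement the earlier factors multiply to at most $2$, and the later factors have conditional mean $1$. Hence $\mathbb E_s|M'-\rho|\le\Lambda\Sigma$. Also,

$$\mathbb E_s|M-M'|\le2\,\mathbb E_s[M\mathbf 1\{M>2\}]\le4\,\mathbb E_s(M-1)^2\le16\Lambda\Sigma.\qquad∎$$

## C Proofs from Section 2

### C.1 Proof of Lemma 2.1

We argue by induction on $t$. All updates preserve the sum of the coordinates.

(a) Lemmas B.1 and B.3 give $\|g_t\|_\infty\le O_\star(b)$. Thus $\eta\|g_t\|_\infty\le\alpha/32$ for large $n_0$, and $|\log(p_{t+1}/p_t)|\le\alpha/16$. This gives the first claim. For the second,

$$\|\Delta_t\|_{p_t}^2=\frac{\mathrm{Var}_{p_t}(e^{-\eta g_t})}{\langle p_t,e^{-\eta g_t}\rangle^2}\le e^{4\eta\|g_t\|_\infty}\eta^2\langle p_t,g_t^2\rangle.$$

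(b) Since $|z_t|\le2\delta$, we have $|\zeta_t|\le\frac\alpha6a_t\le\frac\alpha4p_t$. Hence

$$|a_{t+1}-p_{t+1}|\le(1-\alpha)\big(\tfrac12+\tfrac\alpha4\big)p_t\le\tfrac12p_{t+1}.$$

Next, $\Gamma_t=\Delta_t-\alpha(\tilde a_t-p_t)$, so $|\Gamma_t|\le\frac34\alpha p_t$. We have $p_t\le2a_t$ and $p_t\le4a_{t+1}$. It follows that $|\Gamma_t|\le3\alpha a_{t+1}$ and $|a_{t+1}-a_t|\le3\alpha a_t$. Recall that $3\alpha\le\varepsilon/2$.

(c) The update can be written as $q_{t+1}=(1-\varepsilon)\tilde q_t+\varepsilon a_{t+1}+(1-\varepsilon)\Gamma_t$. Apply (b). This also proves positivity and closes the induction.

(d) The first claim follows from $e^{2h\alpha/16}\le2$. The second follows from $q_t\ge\frac\varepsilon2a_t\ge\frac\varepsilon4p_t$.

(e) We have $\mathbb E_t\tilde q_t=q_t$ and $\mathbb E_t\tilde a_t=a_t$. In conditional expectation, each round therefore multiplies $q_t-a_t$ by $1-\varepsilon$ and $a_t-p_t$ by $1-\alpha$. Both differences start at zero. ∎

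### C.2 Proof of Lemma 2.2

Drop the index $i$. Write (5) as $W=M_1M_2M_3$. For $l=1,2,3$, let $\rho_l$ be the full product of the ratios $r_j$ over the $l$-th interval. Let $\Sigma_l$ be the sum of $\mathbb E_{t-h}D_j$ over that interval.

*Second moment.* Let $V_j=\mathbb E_{t-h}(r_{t-k}\cdots r_{j-1}-1)^2$. By Lemma B.1 and $x^2\le2(x-1)^2+2$,

$$V_{j+1}\le(1+2\Lambda)V_j+2\Lambda\,\mathbb E_{t-h}D_j.$$

Hence $\mathbb E_{t-h}(\rho_3-1)^2\le(3\Lambda)^{k+1}\Sigma_3=bn^{-8}\Sigma_3$. We also have

$$|W-1|\le36|\rho_3-1|+6|M_2-1|+|M_1-1|,\qquad g_t=(W-1)\ell_t+(\ell_t-\ell^{\rm alg}_t)-\beta D_t.$$

Lemmas B.1 and B.3 now give the bound on $\mathbb E_{t-h}g_t^2$.

*Bias.* Since $(x-b)_+\le(x-1)^2/b$, replacing $M_3$ by $\rho_3$ changes $\mathbb E_{t-h}[W\ell_t]$ by at most $O_\star(n^{-8})\Sigma_3$. The product $M_1M_2\rho_3$ has conditional mean $1$, so the remaining bias is $\mathbb E_{t-h}[M_1M_2\rho_3(\ell_t-\bar\ell_t)]$. Decompose

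$$M_1M_2\rho_3=M_1(M_2-\rho_2)\rho_3+(M_1-\rho_1)\rho_2\rho_3+\rho_1\rho_2\rho_3.$$

Condition the three terms on $H_{t-k}$, $H_{t-n}$ and $H_{t-h}$ respectively. By Assumption 1 and Lemma B.3, their total contribution is at most

$$O_\star(e^{-k/\tau})\,\Sigma_2+O_\star(e^{-n/\tau})\,\Sigma_1+\kappa e^{-h/\tau}$$

in absolute value. By (4), the last term is at most $\kappa/T$. The coefficients of the terms $\mathbb E_{t-h}D_j$ sum to

$$O_\star\big((k+1)n^{-8}+ne^{-k/\tau}+he^{-n/\tau}\big)\le O_\star(n^{-7}),$$

which is at most $\beta$ for large $n_0$. ∎

### C.3 Proof of Lemma 2.3

Let $\bar g_t=\mathbb E_{t-h}g_t$ and $e^i_t=\bar\ell^i_t-\mathbb E_{t-h}\ell^{\rm alg}_t-\bar g^i_t$. Then

$$\mathbb E\big[\langle p_t,\bar\ell_t\rangle-\bar\ell^i_t\big]=\mathbb E\big[\langle p_t,g_t\rangle-g^i_t\big]+\mathbb E\langle p_t-p_{t-h},\bar g_t-g_t\rangle+\mathbb E\big[\langle p_t,e_t\rangle-e^i_t\big].$$

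We sum each term over $t$.

*First term.* Since $\eta\|g_t\|_\infty\le1$, the inequality $e^{-x}\le1-x+x^2$ gives the standard exponential weights bound $\eta^{-1}\log N+\eta\sum_t\langle p_t,g_t^2\rangle$. Its expectation is at most $\eta^{-1}\log N+2\eta\mathcal V$.

*Second term.* For $t-h\le s<t$,

$$\langle\Delta_s,\bar g_t-g_t\rangle\le\frac1{2\eta}\|\Delta_s\|_{p_s}^2+\frac\eta2\langle p_s,(g_t-\bar g_t)^2\rangle.$$

By Lemma 2.1(a) and (d), the expected sum over $s$ and $t$ is at most $3\eta h\mathcal V$.

*Third term.* Lemma 2.2 states that

$$\big|e^i_t-\beta\,\mathbb E_{t-h}D^i_t\big|\le\frac\kappa T+\sum_j\theta_j\,\mathbb E_{t-h}D^i_{t-j}.$$

Since $\sum_j\theta_j\le\beta$, we get $\mathbb E\sum_te^i_t\ge-\kappa$. Using $p_t\le2p_{t-h}$ and Lemma 2.1(d), we also get $\mathbb E\sum_t\langle p_t,e_t\rangle\le\kappa+32(\beta/\varepsilon)\mathcal I$.

Add the three bounds, and use (6) and $\beta/\varepsilon=1/n$. ∎

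## D Proofs from Section 3

### D.1 Proof of Lemma 3.3

For $j\le t$, let $A^i_{j,t}=\mathbb E^i_j\ell^i_t-\mathbb E_j\ell^{\rm alg}_t$. With $s'=\min\{T,s+m-1\}$, define

$$\phi^i_s=\sum_{t=s}^{s'}\big(A^i_{s,t}-A^i_{s-m,t}\big),\qquad\mu_s=\sum_{t=s}^{s'}(\mathbb E_s-\mathbb E_{s-m})\,\ell^{\rm alg}_t.$$

Then $\mu_s+\phi^i_s=\sum_{t=s}^{s'}(\mathbb E^i_s-\mathbb E^i_{s-m})\ell^i_t$. By Assumption 1, this is within $2\Psi e^{-m/\tau}$ of $\psi^i_s$, and so it lies in $[-3\Psi,3\Psi]$.

Clip $\mu_s$ to that interval, adjusting $\phi_s$ so that the sums $\mu_s+\phi^i_s$ stay fixed. This does not increase any $|\phi^i_s|$, and it ensures $|\phi^i_s|\le6\Psi$. It therefore suffices to prove (a) and (b) for the unclipped $\phi_s$.

**(a)** Let $j\le t\le j+2n$, and write

$$A^i_{j,t}=\mathbb E^i_j(\ell^i_t-\ell^{\rm alg}_t)+(\mathbb E^i_j-\mathbb E_j)\,\ell^{\rm alg}_t.$$

Here $\ell^{\rm alg}_t$ is viewed as a function of the history. Lemma B.1 bounds the first term. Pinsker's inequality and the chain rule bound the second. Together they give

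$$(A^i_{j,t})^2\le O_\star(1)\sum_{l=j}^t\mathbb E^i_jD^i_l.$$

By Lemma 2.1(c), $q^i_jr^i_j\cdots r^i_{l-1}\le(1-\varepsilon)^{-2n}q^i_l\le2q^i_l$. Changing measure, we obtain

$$\langle q_j,A_{j,t}^2\rangle\le O_\star(1)\sum_{l=j}^t\mathbb E_jI_l.$$

The vector $A_{s-n,t}$ is determined by $H_{s-n}$. By Lemma 2.1(b), (c) and (e),

$$\mathbb E_{s-n}q_s\le q_{s-n}+\big[(1+\tfrac\varepsilon2)^n-(1-\varepsilon)^n\big]a_{s-n}\le q_{s-n}+2\varepsilon n\,a_{s-n}\le5n\,q_{s-n}.$$

Cauchy–Schwarz now gives

$$\mathbb E\langle q_s,\phi_s^2\rangle\le2n\sum_{t=s}^{s'}\mathbb E\big[\langle q_s,A_{s,t}^2\rangle+5n\langle q_{s-n},A_{s-n,t}^2\rangle\big]\le O_\star(n^3)\sum_{l=s-n}^{s'}\mathbb EI_l.$$

Sum over $s$.

**(b)** Telescoping, with $\mathbb E^i_{t+1}\ell^i_t=\ell^i_t$, gives

$$(\mathbb E^i_j-\mathbb E_j)\,\ell^i_t=\sum_{l=j}^t\mathbb E_j\big[(r^i_l-1)(\mathbb E^i_{l+1}\ell^i_t-\bar\ell^i_t)\big].$$

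Add $\mathbb E_j(\ell^i_t-\ell^{\rm alg}_t)$, and apply Assumption 1 and Lemma B.1:

$$|A^i_{j,t}|\le O_\star(1)\sum_{l=j}^te^{-(t-l)/\tau}\,\mathbb E_j\sqrt{D^i_l}.$$

Sum the geometric weights over $t$, and then apply Cauchy–Schwarz:

$$(\phi^i_s)^2\le O_\star(h)\Big[\sum_{l=s}^{s'}\mathbb E_sD^i_l+\sum_{l=s-h}^{s'}\mathbb E_{s-h}D^i_l\Big].$$

Since $p_s\le2p_{s-h}$, Lemma 2.1(d) gives $\mathbb E\langle p_s,\phi_s^2\rangle\le O_\star(h/\varepsilon)\sum_{l=s-h}^{s'}\mathbb EI_l$. Sum over $s$. ∎

### D.2 Proof of Lemma 3.4

**(a)** Let $\xi_t=q_t(r_t-1)$. The update is

$$q_{t+1}-a_{t+1}=(1-\varepsilon)(q_t-a_t+\xi_t-\zeta_t).$$

Taking norms and summing gives $\varepsilon'\sum_t\|q_t-a_t\|_1\le\sum_t\|\xi_t-\zeta_t\|_1$.

Drop the index $t$, and put

$$x=\xi-(q\wedge a)z=(q-a)_+(r-1)+(q\wedge a)(r-1-z).$$

The coordinates of $\xi$ sum to zero. Hence $\xi-\zeta=x-(\sum_ix^i)a$, and $\|\xi-\zeta\|_1\le2\|x\|_1$. For the first part of $x$, Lemma B.1 gives

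$$\sum_i(q^i-a^i)_+\,\mathbb E_t|r^i-1|\le\sum_i\frac{(q^i-a^i)_+^2}{2q^i}+I_t\le\frac{K_t}2+I_t.$$

For the second part, $r^i-1-z^i$ is the centered version of $r^i-1-[r^i-1]_\delta$. Therefore

$$\mathbb E_t|r^i-1-z^i|\le2\,\mathbb E_t(|r^i-1|-\delta)_+\le\frac{\Lambda D^i}{2\delta}.$$

Thus $\mathbb E_t\|\xi-\zeta\|_1\le K_t+(2+\Lambda/\delta)I_t$. Sum over $t$, and use Lemma 3.2 and $\delta\le\varepsilon$.

**(b)** Let $X_t=\|a_t-p_t\|_{p_t}^2$. By Lemma 2.1(a), $X_{t+1}\le(1-\alpha)\|a_t-p_t+\zeta_t\|_{p_t}^2$. The vector $\zeta_t$ has conditional mean zero, and

$$\|\zeta_t\|_{p_t}^2\le\tfrac32\|\zeta_t\|_{a_t}^2\le\tfrac32\|(q_t\wedge a_t)z_t\|_{a_t}^2\le\tfrac32\langle q_t,z_t^2\rangle.$$

So $\mathbb E_tX_{t+1}\le(1-\alpha)X_t+\frac32\Lambda I_t$, which gives $\alpha\,\mathbb E\sum_{t\le T+1}X_t\le\frac32\Lambda\mathcal I$.

Finally, $\Gamma_t=\Delta_t-\frac\alpha{1-\alpha}(a_{t+1}-p_{t+1})$. By Lemma 2.1(a) and (d),

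$$\mathbb E\sum_t\|\Gamma_t\|^2_{p_{t+1}}\le O(\eta^2)\,\mathcal V+O_\star(\alpha)\,\mathcal I.$$

By (6) and $\eta\le\alpha$, the first term is also at most $O_\star(\alpha)\,\mathcal I$. ∎

## E Proof of Corollary 1

Lemma B.2(b) gives Assumption 2. We verify Assumption 1 by a coupling argument of the type that goes back to Doeblin and Fortet (1937). All constants below depend only on the quantities listed in the corollary.

Run $\pi^\theta$ from two states at distance $\Delta$. The total variation distance between the two input distributions is $O(\Delta)$. It is also bounded away from $1$, because the means are bounded. For some $L>0$, the inputs can therefore be made equal with probability at least $e^{-L\Delta}$. In that case the next distance $\Delta'$ is at most $\varrho\Delta$.

Let $\varphi(\Delta)=1-e^{-2L\Delta/(1-\varrho)}$. Then

$$\mathbb E\,\varphi(\Delta')\le1-e^{-L\Delta}\big(1-\varphi(\varrho\Delta)\big)=\varphi\big(\tfrac{1+\varrho}2\Delta\big).$$

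The ratio $\varphi(\frac{1+\varrho}2\Delta)/\varphi(\Delta)$ is continuous and less than $1$, and it tends to $\frac{1+\varrho}2$ as $\Delta\to0$. Since the state space is bounded, this ratio is at most some $\vartheta<1$, and $\Delta\le O(\varphi(\Delta))$. After $j$ rounds the expected distance is thus $O(\vartheta^j)$. The expected loss in a round is a Lipschitz function of the state, so Assumption 1 follows.

A $T^{-2}$-net of the unit ball can be chosen with $\log N\le d\log(3T^2)$. If $\|\theta-\theta'\|\le T^{-2}$, the trajectory laws of $\pi^\theta$ and $\pi^{\theta'}$ have relative entropy $O(T^{-3})$, and their control costs differ by $O(T^{-2})$ in each round. Hence $|J_T(\pi^\theta)-J_T(\pi^{\theta'})|\le O(1)$. Apply Theorem 1 to the net. ∎
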